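\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\row}{\operatorname{row}}
\newcommand{\vspan}{\operatorname{span}}

\title{Non-uniqueness of the Strangeness-Index for Second Order Singular Systems of Difference Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linh and Phi define the strangeness-index $\mu$ of a second order singular difference equation as the number of steps of a reduction algorithm. We show that this number depends on the choices made in the algorithm, and we determine by how much. For square systems without redundant equations, and under constant rank conditions, any two values differ by a factor of at most two, and every value satisfies $\nu\le\mu\le2\nu+1$, where $\nu$ is the shift-index. These bounds are attained. If the row compressions are orthogonal, then every nonempty finite set of integers is, up to translation, the set of values for some constant coefficient system. In that setting the least value can be approximated within the factor $2$ in polynomial time, while the factor $2-\varepsilon$ is NP-hard. Finally, for the same class of systems and again under constant rank conditions, one additional elimination per step makes the number of steps an invariant, which exceeds none of the original values.
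\end{abstract}

\section{Introduction}

We consider linear second order singular difference equations (SiDEs)
\begin{equation}\label{sys}
A_nx(n+2)+B_nx(n+1)+C_nx(n)=f(n),\qquad n\ge n_0,
\end{equation}
with $A_n,B_n,C_n\in\R^{d,d}$. Such a system may contain constraints that appear only after its equations have been shifted and combined. Linh and Phi \cite{LP} gave an algorithm that uncovers them step by step and ends with a \emph{strangeness-free} system. The number of steps is their \emph{strangeness-index} $\mu$. They also introduced a \emph{shift-index} $\nu$, based on difference arrays, proved that $\nu\le\mu$, and gave an example with $\nu=1$ and $\mu=2$.

For first order systems the strangeness-index is an invariant of the system, see \cite{KM} for differential-algebraic equations (DAEs) and \cite{Br} for discrete time. Reduction procedures for higher order DAEs were developed in \cite{MS,HM}, and derivative arrays for second order DAEs in \cite{Sc}. With constant coefficients, such procedures are variants of the classical row reduction of polynomial matrices \cite{Ka}. It is known that for higher order systems the index gives only an upper bound on the number of shifts or differentiations used, see \cite[Remark 5.5]{LP} and \cite[Remark 17]{MS}.

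A more basic question does not seem to have been studied. A second order term can sometimes be eliminated either by an equation of order one or by an equation of order zero, and the algorithm allows both. \emph{Does $\mu$ depend on such choices, and if so, which values can it take for one system?}

We study this question for systems without redundant equations (Assumption \ref{ass}), and for executions of the algorithm in which the relevant ranks do not depend on $n$. Our results are as follows.
\begin{enumerate}
\item[i)] Any two values $\mu,\mu'$ satisfy $\mu\le2\mu'$ and $\mu\le 2\nu+1$. Both bounds are sharp. For each $r\ge1$ there is a system whose values are exactly $r,r+1,\dots,2r$.
\item[ii)] With the orthogonal row compressions used in \cite{LP}, the set of values can have arbitrary gaps, and its minimum is NP-hard to approximate within any constant factor below two. Taking least-norm elimination coefficients does not produce an invariant.
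\item[iii)] A modified step, which needs no more shifts than the original one, does produce an invariant. It is a lower bound for all values of $\mu$.
\end{enumerate}
The hardness result uses a theorem of Guruswami and Raghavendra \cite{GR}. The other proofs are self-contained.

Section \ref{pre} recalls the algorithm and identifies the freedom in it. Section \ref{bounds} proves the bounds and their sharpness. Section \ref{sets} constructs systems with prescribed sets of values, and Section \ref{repair} presents the modified algorithm.

\section{Preliminaries}\label{pre}

The ambiguity already occurs with three unknowns.

\begin{example}\label{ex0}
Consider
\[
x_1(n)=f_1(n),\quad x_1(n+1)+x_2(n)=f_2(n),\quad x_1(n+2)+x_3(n)=f_3(n).
\]
The first step turns the second equation into $x_2(n)=f_2(n)-f_1(n+1)$. In the same step, $x_1(n+2)$ can be removed from the third equation by a shift of the first equation or by a shift of the second. This gives
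\[
x_3(n)=f_3(n)-f_1(n+2)\quad\text{or}\quad x_3(n)-x_2(n+1)=f_3(n)-f_2(n+1).
\]
Both choices satisfy the conditions of \cite[Lemma 3.7]{LP}. The first gives $\mu=1$. After the second, $x_2(n+1)$ remains to be eliminated, so $\mu=2$.
\end{example}

We represent the expression $\sum_je_jx(n+j)$, where $e_j\in\R^{1,d}$, by the polynomial row $\sum_je_jz^j$ \emph{at time $n$}. A \emph{family} $U=\{U(n)\}_{n\ge n_0}$ is a sequence of real vector spaces of such rows. By $U_{\le k}$ we denote the family of its elements of degree at most $k$. Sums and inclusions are taken pointwise in $n$, and the shift is
\[
(zU)(n):=z\,U(n+1).
\]
The same convention applies to sequences of polynomial matrices, and $zU_{\le k}$ means $z(U_{\le k})$. The real row space of a matrix is denoted by $\row$. To \eqref{sys} we attach the family
\[
E(n):=\row M_n(z),\qquad M_n(z):=A_nz^2+B_nz+C_n .
\]
Right-hand sides are transformed along with the rows and will be omitted. In examples we identify an unknown with its unit row vector. Thus Example \ref{ex0} has the rows $x_1$, $zx_1+x_2$ and $z^2x_1+x_3$.

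\begin{assumption}\label{ass}
System \eqref{sys} has no redundant equations: for each $n$, the rows of all the matrices $z^jM_{n+j}(z)$, $j\ge0$, taken together, are linearly independent over $\R$.
\end{assumption}

For constant coefficients this means $\det M(z)\not\equiv0$. We assume it throughout. In our notation, \cite[Algorithm 1]{LP} reads as follows.

\begin{alg}\label{alg1}
Repeat the following operations.
\begin{enumerate}
\item \emph{Compression.} Multiply the system by a pointwise nonsingular matrix so that it consists of blocks $R_2,R_1,R_0$ of degrees $2,1,0$, whose leading coefficients $L_2,L_1,L_0$ have full row rank.
\item \emph{Test.} Compute
\begin{align*}
s_1&=\dim\big(\row L_1(n)\cap\row L_0(n+1)\big),\\
s_2&=\dim\big(\row L_2(n)\cap(\row L_1(n+1)+\row L_0(n+2))\big).
\end{align*}
If $s_1=s_2=0$, the system is \emph{strangeness-free}. Stop.
\item \emph{Elimination.} Choose orthogonal matrices $\left[\begin{smallmatrix}S_i\\Z_i\end{smallmatrix}\right]$, $i=1,2$, where $Z_i$ has $s_i$ rows, and matrices $Z_3,Z_4,Z_5$, all possibly depending on $n$, such that
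\begin{equation}\label{HK}
K:=Z_1R_1+Z_3\,zR_0,\qquad H:=Z_2R_2+Z_4\,zR_1+Z_5\,z^2R_0
\end{equation}
have degrees at most $0$ and $1$, respectively. The new system has the blocks $S_2R_2$, $H$, $S_1R_1$, $K$, $R_0$.
\end{enumerate}
\end{alg}

The passage from $(R_2,R_1,R_0)$ to the new blocks is block triangular with nonsingular diagonal blocks. It therefore preserves the solution set and Assumption \ref{ass}. In particular, zero rows never occur.

\begin{definition}
A \emph{run} is an execution of Algorithm \ref{alg1} in which, at every stage, the block sizes and the numbers $s_1,s_2$ do not depend on $n$. Its \emph{length} $\mu$ is the number of eliminations. A run is \emph{orthogonal} if all compressions use orthogonal matrices, as in the proof of \cite[Lemma 3.2]{LP}. The set of lengths of orthogonal runs is denoted by $\Sigma$.
\end{definition}

Runs are finite, since each elimination lowers the sum of the row degrees. A constant coefficient system always has orthogonal runs, obtained by making all choices independent of $n$.

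\begin{lem}\label{free}
In an orthogonal run, the result of a step is determined by its input, both up to pointwise orthogonal left factors, except that $H$ may be replaced by
\[
H+Y\,zK
\]
with an arbitrary sequence $Y$ in $\R^{s_2,s_1}$. In particular, there is no choice if $s_1s_2=0$.
\end{lem}

\begin{proof}
The coefficient vectors of those combinations of the equations that have degree at most $0$, or at most $1$, form two nested subspaces. Hence an orthogonal compression determines each $R_i$ up to an orthogonal factor. The row spaces of $Z_1$ and $Z_2$ are determined by the two intersections in the test, and those of $S_1,S_2$ are their orthogonal complements. Since $L_0$ has full row rank, $Z_1$ determines $Z_3$. Finally, two choices of $[Z_4\ Z_5](n)$ differ by rows $[\zeta\ \zeta']$ with $\zeta L_1(n+1)+\zeta'L_0(n+2)=0$. These are exactly the combinations of the rows of $[Z_1\ Z_3](n+1)$.
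\end{proof}

Next we recall the shift-index. The equations of order at most two that can be extracted from the difference array of level $j$ form the family
\[
T^j:=(E+zE+\dots+z^jE)_{\le2}.
\]
Let $\ell$ be the least $j$ such that $T^j$ contains a strangeness-free system with $d$ independent equations. Then $\nu:=\lceil\ell/2\rceil$, see \cite[Definition 5.2 and Algorithm 2]{LP}.

For a family $U$ of rows of degree at most two, we put
\[
\Gamma U:=U+zU_{\le1},\qquad \Gamma_*U:=U+zU_{\le1}+z^2U_{\le0}.
\]
Both operators preserve inclusions, and $\Gamma U\subseteq\Gamma_*U\subseteq\Gamma^2U$. The first one builds the difference array one level at a time, as is done with derivative arrays in \cite{KM,Sc}.

\begin{lem}\label{array}
We have $\Gamma^jU=(U+zU+\dots+z^jU)_{\le2}$. In particular, $T^j=\Gamma^jE$.
\end{lem}

\begin{proof}
Call the right-hand side $U^j$. For $u\in U$, the row $u+zg$ has degree at most two if and only if $g$ has degree at most one. Hence $U^j=U+zU^{j-1}_{\le1}$. Since $U\subseteq U^{j-1}\subseteq U^j$, this equals $\Gamma U^{j-1}$.
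\end{proof}

\section{Bounds for the strangeness-index}\label{bounds}

The system produced by a step depends on the choices, even up to left equivalence. We therefore enclose it between two objects that do not. All rows formed in a step belong to the family
\[
W[E]:=\Gamma_*E=E+zE_{\le1}+z^2E_{\le0}.
\]

\begin{lem}\label{step}
Let one step lead from $E$ to $E'$. Put $W:=W[E]$ and $N:=E_{\le0}+\row K$. Then
\begin{enumerate}
\item[i)] $(E_{\le1}+zE_{\le0})_{\le0}=N$;
\item[ii)] $W_{\le1}=E'_{\le1}+zN$;
\item[iii)] $\Gamma W\subseteq W[E']\subseteq\Gamma_*W$.
\end{enumerate}
This also holds if $s_1=s_2=0$, with $E'=E$.
\end{lem}

\begin{proof}
From \eqref{HK} we have $E'\subseteq W$, $zN\subseteq W$ and $E_{\le0}\subseteq N\subseteq E'_{\le0}$. Solving \eqref{HK} for $Z_1R_1$ and $Z_2R_2$ gives
\begin{equation}\label{back}
E_{\le1}\subseteq E'_{\le1}+zE_{\le0},\qquad E\subseteq E'+zE_{\le1}+z^2E_{\le0}.
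\end{equation}

i) Clearly $N$ lies in the left-hand side. Suppose that $\xi R_1+e+z\tilde e$ is constant in $z$, where $e,\tilde e\in E_{\le0}$. Then $\xi L_1(n)\in\row L_0(n+1)$, so $\xi=\xi'Z_1$. Subtracting $\xi'K$ leaves a constant row $e+z\hat e$ with $\hat e\in E_{\le0}$. Thus $\hat e=0$, and the given row is $e+\xi'K\in N$.

ii) The inclusion $\supseteq$ is clear. Write $w\in W_{\le1}$ as $\xi R_2+e+zg$ with $e\in E_{\le1}$ and $g\in E_{\le1}+zE_{\le0}$. The coefficient of $z^2$ vanishes, so $\xi=\xi'Z_2$. Hence
\[
w-\xi'H=e+z\tilde g,\qquad \tilde g\in E_{\le1}+zE_{\le0}.
\]
The left-hand side has degree at most one, so $\tilde g\in N$ by i). Now $\xi'H\in E'_{\le1}$, and $e\in E'_{\le1}+zN$ by \eqref{back}.

iii) By \eqref{back} we have $W\subseteq W[E']$. By ii), $zW_{\le1}\subseteq zE'_{\le1}+z^2E'_{\le0}\subseteq W[E']$. The upper inclusion follows from $E'\subseteq W$.
\end{proof}

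\begin{lem}\label{stop}
Suppose that a system satisfies Assumption \ref{ass} and that its numbers $s_1,s_2$ do not depend on $n$. Then the following are equivalent for $W=W[E]$:
\begin{enumerate}
\item[i)] $s_1=s_2=0$;
\item[ii)] $\Gamma W=W$;
\item[iii)] $(\Gamma W)(n)=W(n)$ for at least one $n$.
\end{enumerate}
\end{lem}

\begin{proof}
Lemma \ref{step} iii) shows that i) implies ii), which implies iii). Assume iii). The sum $\sum_{j\ge0}z^jE(n+j)$ is direct by Assumption \ref{ass}, so we may compare components in it.

If $s_2>0$, take a row $h$ of $H(n+1)$. Then $zh\in(\Gamma W)(n)$. Its component in $zE(n+1)$ is $z$ times a row of degree two. For elements of $W(n)$ this component lies in $zE_{\le1}(n+1)$, a contradiction.

If $s_1>0$, take a row $k$ of $K(n+2)$. Then $zk\in W_{\le1}(n+1)$, so $z^2k\in(\Gamma W)(n)$. Its component in $z^3E(n+3)$ is nonzero, because the term with $Z_3$ in \eqref{HK} cancels a nonzero leading coefficient. Elements of $W(n)$ have no such component, again a contradiction.
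\end{proof}

\begin{definition}
For system \eqref{sys}, let $W=W[E]$ and $W^\infty:=\bigcup_j\Gamma^jW$. We put
\[
\gamma:=\min\{j:\Gamma^jW=W^\infty\},\qquad \mu_*:=\min\{j:\Gamma_*^jW=W^\infty\},
\]
with $\min\emptyset=\infty$.
\end{definition}

These numbers depend only on $E$, so they are invariant under left equivalence. They are also invariant under a nonsingular change of variables $x(n)=Q_n\tilde x(n)$. Indeed, this change acts by $\sum e_jz^j\mapsto\sum e_jQ_{n+j}z^j$, which preserves degrees and commutes with the shift.

\begin{thm}\label{main}
Let \eqref{sys} satisfy Assumption \ref{ass}. The length $\mu$ of every run, orthogonal or not, satisfies
\begin{equation}\label{ineq}
\mu_*\le\mu\le\gamma\le2\mu_*\qquad\text{and}\qquad \nu\le\mu\le\ell+1\le2\nu+1 .
\end{equation}
In particular, $\mu\le2\mu'$ for any two runs on the same system or on left equivalent systems.
\end{thm}

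\begin{proof}
Let $E^i$ be the family after $i$ steps, and let $W^i=W[E^i]$. Lemma \ref{step} and induction give
\begin{equation}\label{sand}
\Gamma^iW\subseteq W^i\subseteq\Gamma_*^iW\subseteq\Gamma^{2i}W\subseteq W^\infty .
\end{equation}
The family $W^\infty$ is the smallest one that contains $W$ and is fixed by $\Gamma$. By Lemma \ref{stop}, the run therefore stops at the first $i$ with $W^i=W^\infty$. The first chain in \eqref{ineq} now follows from \eqref{sand}.

Each step uses at most two shifts, so $E^\mu\subseteq T^{2\mu}$ and $\nu\le\mu$. This is \cite[Proposition 5.3]{LP}. It remains to prove $\mu\le\ell+1$. Since $\Gamma E\subseteq W\subseteq\Gamma^2E$, Lemma \ref{array} and \eqref{sand} give
\begin{equation}\label{TW}
W^\infty=\bigcup_jT^j,\qquad T^{i+1}\subseteq W^i .
\end{equation}
Let $\hat R_2,\hat R_1,\hat R_0$ be the blocks of a strangeness-free system with $d$ equations in $T^\ell$. The rows of $\hat R_2$, $z\hat R_1$ and $z^2\hat R_0$ lie in $T^{\ell+2}$, and their coefficients of $z^2$ span $\R^{1,d}$. Hence
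\begin{equation}\label{split}
W^\infty=T^{\ell+2}+W^\infty_{\le1}.
\end{equation}
Let $j_n$ be the least $j\ge\ell+1$ with $W^\infty_{\le1}(n)\subseteq T^j(n)$. It is finite because $W^\infty(n)$ has finite dimension. With $J=\max\{\ell+2,j_n\}$, equation \eqref{split} gives $W^\infty(n)\subseteq T^J(n)$.

Take $w\in W^\infty_{\le1}(n+1)$ and write $w=\sum_jz^je_j$ with $e_j\in E(n+1+j)$. Then $zw\in W^\infty(n)\subseteq T^J(n)$, so Assumption \ref{ass} forces $e_j=0$ for $j\ge J$. Thus
\[
j_{n+1}\le J-1=\max\{\ell+1,\,j_n-1\}.
\]
For large $n$ we therefore have $j_n=\ell+1$, and $W^\infty(n)=T^{\ell+2}(n)$. If the run reaches stage $\ell+1$, then \eqref{TW} gives $W^{\ell+1}(n)=W^\infty(n)=(\Gamma W^{\ell+1})(n)$ for such $n$. By Lemma \ref{stop}, the run stops there.
\end{proof}

The next two examples show that the factor two, and both bounds in terms of $\nu$, are attained for every $\nu\ge1$.

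\begin{example}\label{ex1}
Let $r\ge1$ and consider the $2r+4$ rows
\[
u,\ \ zu+c;\qquad x_0,\ \ z^2x_{t-1}+x_t;\qquad x'_0,\ \ z^2x'_{t-1}+x'_t\qquad(1\le t\le r).
\]
The matrix is triangular with unit diagonal, so Assumption \ref{ass} holds. Call an unknown \emph{known} once it is a row of the system. The row of $x_t$ is eliminated in the step after $x_{t-1}$ becomes known. With $Z_4=0$ it becomes $x_t$ at once. If the same step reduces a first order row to an unknown $k$, then by Lemma \ref{free} we may instead turn it into $zk+x_t$. We say that $x_t$ is \emph{delayed}. The next step reduces this row to $x_t$, and so permits another delay. The same holds for $x'_t$.

Without delays the length is $r$. Now let $1\le j\le r$. In step $1$ we use $k=c$ to delay $x_1$, but we do not delay $x'_1$. For $t=2,\dots,j$, we delay $x'_t$ in step $2t-2$ with $k=x_{t-1}$, and $x_t$ in step $2t-1$ with $k=x'_t$. We make no further delays. All compressions are permutations. The unknown $x_r$ is known after $r+j$ steps and $x'_r$ one step earlier, so the length is $r+j$.

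Theorem \ref{main}, applied to the lengths $r$ and $2r$, gives $\nu=r$. It also excludes lengths below $r$ or above $2r$. Hence
\[
\Sigma=\{r,r+1,\dots,2r\},
\]
and non-orthogonal runs give no other values.
\end{example}

\begin{example}
Let $k\ge2$ be even and consider the rows
\[
u,\qquad za_0,\qquad z^2a_{j-1}+za_j\ \ (1\le j<k),\qquad z^2a_{k-1}+zu+v .
\]
The determinant is $\pm z^k$. Step $j<k$ produces $za_j\in T^j$, step $k$ produces $zu+v\in T^k$, and step $k+1$ produces $v\in T^k$. Thus $\mu=k+1$ and $\ell\le k$. Theorem \ref{main} gives $\ell=k$, so $\mu=2\nu+1$.
\end{example}

\section{Systems with prescribed strangeness-indices}\label{sets}

In Example \ref{ex1} the set $\Sigma$ is an interval. In general it can encode an arbitrary system of linear equations. In the construction below, the first step chooses a vector $y$. The later steps involve no choice: they check the equations one by one, and each violated equation costs one extra step.

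\begin{thm}\label{univ}
Let $p\ge1$, $r\ge0$, $\alpha_1,\dots,\alpha_r\in\R^p$ and $b_1,\dots,b_r\in\R$. For $y\in\R^p$, let $v(y)$ be the number of indices $t$ with $\alpha_t^Ty\ne b_t$. There is a constant coefficient system \eqref{sys} which satisfies Assumption \ref{ass} and has the following properties.
\begin{enumerate}
\item[i)] $\Sigma=\{1+r+v(y):y\in\R^p\}$.
\item[ii)] For each $y$ there is a left equivalent constant coefficient system on which the orthogonal run with least-norm matrices $[Z_4\ Z_5]$ has length $1+r+v(y)$.
\item[iii)] For integer data, the system has integer coefficients and can be constructed in polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Construction.} We first extend the $\alpha_t$ to nonzero, pairwise orthogonal vectors $g_t\in\R^q$, where $q=p+r(r+1)/2$. Index the new coordinates by the pairs $(s,t)$ with $1\le s\le t\le r$. Let $g_t$ have the entry $1$ at $(t,t')$ for $t'\ge t$, the entry $-\alpha_s^T\alpha_t$ at $(s,t)$ for $s<t$, and zeros at the other new coordinates. For $s<t$, the only new coordinate at which both $g_s$ and $g_t$ can be nonzero is $(s,t)$. Hence $g_s^Tg_t=0$.

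The unknowns are $u_0,\dots,u_p$, $w_0,\dots,w_r$ and $a=(a_1,\dots,a_q)^T$. The rows are
\begin{equation}\label{constr}
\begin{array}{ll}
u_i & (0\le i\le p),\\
zu_0+w_0, &\\
z^2u_i+za_i & (1\le i\le p),\\
za_j & (p<j\le q),\\
\tau_t:=z^2w_{t-1}+z(g_t^Ta+b_tw_0)+w_t\qquad & (1\le t\le r).
\end{array}
\end{equation}
In the order $u,w_0,a,w_1,\dots,w_r$, the matrix is triangular with determinant $z^q$. This gives Assumption \ref{ass}, and iii) is clear.

\emph{The first step.} System \eqref{constr} is compressed up to a permutation, with $s_1=1$ and $s_2=p$. We have $K=w_0$. By Lemma \ref{free}, the possible new rows $H$ are
\[
z(a_i+y_iw_0),\qquad 1\le i\le p,
\]
with arbitrary $y\in\R^p$. For the moment let $y$ be independent of $n$, and let $\hat y\in\R^q$ be $y$ padded with zeros.

Choose an orthonormal basis $o_1,\dots,o_q$ of $\R^q$ with $o_t=g_t/\|g_t\|$ for $t\le r$. Put
\[
V_t:=\vspan\{u_0,\dots,u_p,w_0,\dots,w_t\}.
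\]
We say that the system is in \emph{state $t$} if, up to an orthogonal left factor, it consists of
\begin{enumerate}
\item[(a)] the rows $\tau_{t+1},\dots,\tau_r$;
\item[(b)] the rows $\rho_j:=z\,o_j^T(a+\hat yw_0)$ for $t<j\le q$, and for each $j\le t$ one row of the form $z(\lambda_jo_j^Ta+\kappa_jw_0)+\eta_jw_j$ with $\lambda_j\ne0$;
\item[(c)] a basis of $V_t$.
\end{enumerate}
The first step leads to state $0$. In state $t$, the leading coefficients of the rows (b) are independent modulo $V_t$, so $s_1=0$. Together with $V_t$ they span $V_t+\vspan\{a_1,\dots,a_q\}$. State $r$ is strangeness-free.

\emph{From state $t-1$ to state $t$.} The rows (a) have the leading coefficients $w_{t-1},\dots,w_{r-1}$. Their span meets $V_{t-1}+\vspan\{a_1,\dots,a_q\}$ exactly in the multiples of $w_{t-1}$. Hence $s_2=1$. Since $s_1=0$, there is no choice, and $\tau_t$ is replaced by
\[
h=z(g_t^Ta+b_tw_0)+w_t .
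\]
Put $\sigma=\|g_t\|$ and $\delta=b_t-\alpha_t^Ty$. A plane rotation takes the pair $h,\rho_t$ to
\begin{equation}\label{rot}
\frac{h-\sigma\rho_t}{\sqrt{1+\sigma^2}}=\frac{\delta\,zw_0+w_t}{\sqrt{1+\sigma^2}},\qquad \frac{\sigma h+\rho_t}{\sqrt{1+\sigma^2}} .
\end{equation}
The second row has the form required in (b), with $\lambda_t=\sqrt{1+\sigma^2}$. If $\delta=0$, we are in state $t$.

If $\delta\ne0$, the $q+1$ rows of degree one have independent leading coefficients, so the system is compressed. A combination of them has its leading coefficient in $V_{t-1}$ exactly when it is a multiple of the first row in \eqref{rot}. Thus $s_1=1$. Moreover $s_2=0$, because $w_t,\dots,w_{r-1}$ are independent modulo $V_{t-1}+\vspan\{a_1,\dots,a_q\}$. One further step, again without choice, replaces that row by a nonzero multiple of $w_t$ and leads to state $t$.

The length of the run is therefore $1+r+v(y)$. If $y=y(n)$ depends on $n$, the same calculation applies at each $n$, since the spaces $V_t$ and $V_t+\vspan\{a_1,\dots,a_q\}$ do not depend on $n$. Constant block sizes require that, for each $t$, the number $\delta$ vanishes for all $n$ or for none. The length is then $1+r+v(y(n_0))$. This proves i).

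\emph{The least-norm choice.} Replace the row $u_i$ in \eqref{constr} by $u_i+2y_iu_0$ for $1\le i\le p$. This is a left equivalence. To cancel $z^2u_i$ in the first step, the row $u_i+2y_iu_0$ must be used with coefficient $-1$. The rows $zu_0+w_0$ and $u_0$ must be used with coefficients $\zeta,\zeta'$ satisfying $\zeta+\zeta'=2y_i$, and all other coefficients vanish. The Euclidean norm is least for $\zeta=\zeta'=y_i$, which gives the row $z(a_i+y_iw_0)$. We reach state $0$ with the prescribed $y$, and ii) follows.
\end{proof}

\begin{corollary}
Let $X$ be a nonempty finite set of integers. For every sufficiently large integer $c$, there is a constant coefficient system satisfying Assumption \ref{ass} with $\Sigma=X+c$. Moreover, $\Sigma=\{r+1,2r+1\}$ occurs for every $r\ge0$.
\end{corollary}

\begin{proof}
Let $X=\{t_0<\dots<t_k\}$ and $p=1$. For $0\le j<k$, take $t_k-t_j$ copies of the equation $y=j$, and let $r$ be the total number of equations. The values of $v$ are exactly $r-t_k+t_j$ for $0\le j\le k$, so $\Sigma$ is a translate of $X$. Each additional equation $0=0$ translates $\Sigma$ by one. For the last claim, take $r$ copies of $y=0$.
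\end{proof}

One could try to restore uniqueness by defining the index as $\min\Sigma$. To see what this costs, we use the following result.

\begin{thm}[\cite{GR}]\label{GRthm}
For every fixed $0<\eta<1/2$, given a system of linear equations with integer coefficients, it is NP-hard to distinguish the following two cases: some integer vector satisfies at least a fraction $1-\eta$ of the equations; no real vector satisfies more than a fraction $\eta$ of them.
\end{thm}

\begin{thm}\label{hard}
Consider systems \eqref{sys} with constant integer coefficients that satisfy Assumption \ref{ass}. A number between $\min\Sigma$ and $2\min\Sigma$ can be computed in polynomial time. For every fixed $0<\varepsilon\le1$, computing a number between $\min\Sigma$ and $(2-\varepsilon)\min\Sigma$ is NP-hard.
\end{thm}

\begin{proof}
Theorem \ref{main} gives $\min\Sigma\le\gamma\le2\min\Sigma$. The spaces $\Gamma^jW$ do not depend on $n$, have dimension at most $3d$, and increase strictly until $j=\gamma$. Hence $\gamma\le3d$. By Lemma \ref{array}, their dimensions are differences of ranks of rational matrices of polynomial size. So $\gamma$ can be computed in polynomial time.

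For the second claim, choose $0<\eta<1/2$ with $(2-\varepsilon)(1+2\eta)<2-\eta$. Take an instance of Theorem \ref{GRthm} with $r$ equations. By repeating all equations equally often, we may assume $r\ge1/\eta$. Apply Theorem \ref{univ}. In the first case, $\min\Sigma\le1+r+\eta r\le(1+2\eta)r$. In the second, $\min\Sigma\ge(2-\eta)r$. An approximation within the factor $2-\varepsilon$ distinguishes these cases.
\end{proof}

\begin{rmk}
With constant coefficients and constant choices, $z$ may also be read as $d/dt$. The results then apply to the continuous-time version of Algorithm \ref{alg1}. Normalizing the leading coefficients by a change of variables, in the manner of \cite{MS}, does not remove the ambiguity. Consider the two systems
\[
\begin{array}{lllll}
z^2x_1+v,\ & z^2x_2+w,\ & zx_1+y,\ & zx_2,\ & x_1;\\
z^2x_1+v, & z^2x_2+w+v,\ & zx_1+y, & zx_2+y,\ & x_1.
\end{array}
\]
The second arises from the first by adding row 1 to row 2, adding row 3 to row 4, and renaming $x_1+x_2$ as $x_2$. Eliminate each leading term by the row of lowest order with the same leading unknown. The first system becomes strangeness-free in one step. The second acquires the rows $y$ and $w+v-zy$, and needs two steps.
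\end{rmk}

\section{An invariant index reduction procedure}\label{repair}

By Lemma \ref{step}, a step places $W[E']$ somewhere between $\Gamma W$ and $\Gamma_*W$. We now modify the step so that it always reaches the upper end.

\begin{alg}\label{alg2}
Proceed as in Algorithm \ref{alg1}, but complete each step by the following operation.
\begin{enumerate}
\item[4.] Compress the new system, and let $R_1'$ be its block of degree one, with leading coefficient $L_1'$. Put $N=\row R_0+\row K$, with $R_0$ and $K$ from the elimination just made. Choose an orthogonal matrix $\left[\begin{smallmatrix}S'\\Z'\end{smallmatrix}\right]$ with
\[
\row Z'(n)=\{\xi:\xi L_1'(n)\in N(n+1)\}.
\]
Keep $S'R_1'$, and cancel the leading coefficient of $Z'R_1'$ by adding rows of $zN$.
\end{enumerate}
\end{alg}

Since $zN\subseteq W$, the completed step still involves only the equations at the times $n$, $n+1$ and $n+2$.

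\begin{thm}\label{inv}
Let \eqref{sys} satisfy Assumption \ref{ass}. Consider any execution of Algorithm \ref{alg2} in which the block sizes and the numbers $s_1,s_2$ are independent of $n$ at every stage. It ends after exactly $\mu_*$ steps with a strangeness-free system that has the same solutions as \eqref{sys}. This number is independent of all choices, is invariant under left equivalence and changes of variables, and is at most the length of any run of Algorithm \ref{alg1}.
\end{thm}

\begin{proof}
Operation 4 adds shifts of retained rows of degree zero to other rows. It therefore preserves the solution set and Assumption \ref{ass}. Let the elimination lead from $E$ to $E'$, and operation 4 from $E'$ to $E''$. We claim that $W[E'']=\Gamma_*W$, where $W=W[E]$.

First, $E''\subseteq E'+zN\subseteq W$, so $W[E'']\subseteq\Gamma_*W$. Conversely, we have
\[
N\subseteq E'_{\le0}\subseteq E''_{\le0},\qquad E'_{\le1}\subseteq E''_{\le1}+zN,\qquad E'\subseteq E''+zN .
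\]
With Lemma \ref{step} iii), these inclusions give $\Gamma W\subseteq W[E']\subseteq W[E'']$.

Next let $w\in W_{\le0}$. By Lemma \ref{step} ii), $w=\xi R_1'+e+zk$ with $e\in E'_{\le0}$ and $k\in N$. The coefficient of $z$ vanishes, so $\xi\in\row Z'$, and $\xi R_1'+zk$ is the constant term of $\xi R_1'$. This is a combination of the rows produced in operation 4. Hence $W_{\le0}\subseteq E''_{\le0}$ and $z^2W_{\le0}\subseteq W[E'']$, which proves the claim.

After $i$ steps the family $W$ has thus become $\Gamma_*^iW$. By Lemma \ref{stop}, the algorithm stops exactly when this equals $W^\infty$, that is, at $i=\mu_*$. The remaining assertions follow from the invariance of $\mu_*$ and Theorem \ref{main}.
\end{proof}

\begin{example}
For the system of Example \ref{ex1}, Theorem \ref{main} gives $\mu_*\le r$ and $2r\le2\mu_*$, so $\mu_*=r$. For system \eqref{constr}, operation 4 removes the term $\delta zw_0$ in \eqref{rot} within the step that creates it. Hence $\mu_*=r+1$ for all data $\alpha_t,b_t$. Thus $\mu_*<\min\Sigma$ exactly when the equations $\alpha_t^Ty=b_t$ have no common solution.
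\end{example}

\section{Conclusion}

The strangeness-index of a second order SiDE depends on the run of the reduction algorithm. For square systems without redundant equations and runs with constant ranks, the system determines it up to the sharp factor two, and it lies between $\nu$ and $2\nu+1$. The least-norm choice does not give an invariant, and the length of the shortest orthogonal run is NP-hard to compute. Algorithm \ref{alg2} gives the invariant $\mu_*$ at the cost of one more compression and elimination per step.

Theorems \ref{univ} and \ref{hard} concern orthogonal compressions. We do not know whether the least length remains NP-hard when arbitrary compressions are allowed. We also do not know exactly which sets $\Sigma$ with $\max\Sigma\le2\min\Sigma$ occur without translation.

\begin{thebibliography}{9}

\bibitem{Br} T.~Br\"ull. Existence and uniqueness of solutions of linear variable coefficient discrete-time descriptor systems. \emph{Linear Algebra Appl.}, 431:247--265, 2009.

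\bibitem{GR} V.~Guruswami and P.~Raghavendra. Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers. \emph{ACM Trans. Comput. Theory}, 1(2), 2009. Also ECCC report TR09-020.

\bibitem{HM} P.~Ha and V.~Mehrmann. Analysis and reformulation of linear delay differential-algebraic equations. \emph{Electron. J. Linear Algebra}, 23:703--730, 2012.

\bibitem{Ka} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{KM} P.~Kunkel and V.~Mehrmann. \emph{Differential-Algebraic Equations: Analysis and Numerical Solution}. EMS Publishing House, 2006.

\bibitem{LP} V.~H. Linh and H.~Phi. Index reduction for second order singular systems of difference equations. arXiv:2005.05562, 2020.

\bibitem{MS} V.~Mehrmann and C.~Shi. Transformation of high order linear differential-algebraic systems to first order. \emph{Numer. Algorithms}, 42:281--307, 2006.

\bibitem{Sc} L.~Scholz. A derivative array approach for linear second order differential-algebraic systems. \emph{Electron. J. Linear Algebra}, 22:310--347, 2011.

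\end{thebibliography}
\end{document}
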